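# Sharp Guarantees for Finding Group Chats

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group chat is a conversation whose members meet under a hashtag at regular intervals. Cook, Kenthapadi and Mishra proved that an idealized version of their algorithm finds the period of a chat whose timeline is a step function. Their hypotheses force the ratio $\eta$ between the largest and smallest meetings below $1.08$, and the relative amount $\rho$ of background activity below $1/7$. We determine when the period can be found if tweets are placed arbitrarily. Suppose there are at least three meetings and the period exceeds six meeting lengths. Given the meeting length, $\rho$ and a suitable lower bound on the period, a polynomial-time algorithm succeeds whenever $\rho(\eta+2\rho)<1$. When $\rho(\eta+2\rho)>1$, no algorithm succeeds on every chat. Our error in the period is optimal within a factor of four, and the threshold extends to cancelled meetings. We also prove a guarantee for the original algorithm that needs neither step functions nor idealization, as its authors conjectured should be possible. This guarantee assumes a suitable frequency grid and bounds the background in mean square. We show that bounding its mean is not enough.

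**Keywords:** Groups, Period recovery, Adversarial noise, Autocorrelation

## 1. INTRODUCTION

Many online communities keep a calendar without publishing one. Their members choose a hashtag and an hour of the week, and the meetings show up as bursts in the hashtag's timeline. Cook, Kenthapadi and Mishra [4] named these communities *group chats* and found about 1,400 of them on Twitter. Their algorithm scores each possible period by multiplying a Fourier coefficient by an autocorrelation.

Their main result [4, Theorem 5.2], which we call the *CKM theorem*, says that this score identifies the period of a well-behaved chat. The theorem has three restrictions. The number of tweets per second must be constant during each meeting and constant between meetings. The algorithm must be altered to compute autocorrelations exactly. Finally, an inequality must hold that allows attendance to vary by less than 8%. The authors conjecture that some version of the theorem survives without the first two restrictions [4, Note 1].

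We ask how irregular a chat can be before its period is lost, both for an arbitrary algorithm and for the algorithm of [4].

**Contributions:** We begin with a model in which an adversary places every tweet, subject to bounds on attendance ($\eta$), background activity ($\rho$) and the fraction of cancelled meetings ($\kappa$). Our algorithm returns the longest period that passes a counting test. Consider a chat with $m\ge3$ meetings of length $l$ and period $\tau>6l$. If
$$\rho\bigl(\eta+2\rho(1-\kappa)\bigr)<1-2\kappa,$$
then the algorithm, run with suitable parameters, finds $\tau$ to within $\min\{l,4l/m\}$. The CKM theorem gives error $l$ plus the spacing of the candidate periods, under much stronger hypotheses. If the test's threshold is chosen with some slack, a random sample of tweets whose size is logarithmic in the length of the timeline gives the same bound with high probability.

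Next, we show that these guarantees are essentially the best possible. When the inequality is reversed, a single timeline can be a chat with period $\tau$ and also a chat with period close to $2\tau$. The error cannot be reduced below $l/(m-1)$, and a logarithmic sample is necessary in the worst case. We also prove that our algorithm rejects both models of non-chats from [4].

Finally, we return to the unaltered algorithm of [4]. Deleting the two idealizations from the CKM theorem makes it false. We prove a version that bounds the root mean square of the background and places explicit conditions on the frequency grid. In the limit of short meetings, long chats, fine grids and no background, it allows every $\eta<3.38298\ldots$, and this constant is sharp for that algorithm.

## 2. RELATED WORK

**Group chats:** The model, the Fourier algorithm and the two random models of non-chats come from [4]; see also Cook's dissertation [3]. The CKM theorem is the closest earlier result, and we know of no later strengthening of it. Combining a periodogram with autocorrelation goes back to Vlachos, Yu and Castelli [12].

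**Folding event times:** Counting events modulo a trial period is classical [11], and it underlies the synchronization test of [4]. Denissenya, Grossan and Linder [5] fit periodic activity windows to astrophysical bursts by minimizing the active fraction, with every event required to lie in a window. Sadler and Casey [10] estimate the period of a pulse train with missing pulses and outliers by a modified Euclidean algorithm. Puech and Gouldieff [9] use branch and bound, and report simulations with up to 20% outliers. Their last step passes to the largest multiple of the estimated period that fits the data. Thus neither folding nor the preference for long periods is new. What we add is a test that attains the exact worst-case threshold.

**Guarantees in other models:** Li, Wang and Han [7] study periodic binary sequences with incomplete observations. Chen, Lee and Negahban [2] recover the frequencies of a Poisson rate that is a sum of sinusoids. Both models are probabilistic. Amir et al. [1] allow worst-case corruption of a periodic string and find a logarithmic number of candidate periods. A chat differs from such a string because its meetings need not resemble one another.

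## 3. PRELIMINARIES

A *timeline* is a multiset of $\alpha$ tweet times in $[0,T]$. We use one length $l>0$ for the meetings and for the windows examined by an algorithm. The shortest period considered is $\tau_{\min}>2l$, and $K=\lceil T/\tau_{\min}\rceil+1$.

The algorithm of [4] also tests whether members reply to one another. That cohesion test is assumed to succeed in the definition of a well-behaved chat, and we leave it unchanged. Throughout, *accept* refers to the tests on timing.

### 3.1 Chats

**DEFINITION 3.1.** *Let $\eta\ge1$, $\rho\ge0$ and $0\le\kappa<1/2$. A timeline is an $(\eta,\rho,\kappa)$-chat with $m\ge3$ meetings, start $a$ and period $\tau$ if, for some $n>0$, its tweets can be divided into $m$ meetings and a background as follows.*

- *Meeting $j$, for $0\le j<m$, has $n_j\le\eta n$ tweets, all in $I_j=[a+j\tau,\,a+j\tau+l]$.*
- *The number $c$ of meetings with $n_j<n$ is at most $\kappa(m-1)$. We call these meetings cancelled.*
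- *The background has at most $\rho n(m-1-c)$ tweets, at arbitrary times.*

Following [4], a chat is *well-behaved* if no meeting is cancelled and the background lies in the $m-1$ gaps between consecutive meetings. Let $b_1,\dots,b_{m-1}$ be the numbers of tweets in these gaps, and let $n_{\min}=\min_j n_j$. The parameters of [4] are
$$\eta=\frac{\max_j n_j}{n_{\min}},\qquad \rho=\frac1{n_{\min}}\cdot\frac{\sum_j b_j}{m-1}.$$
With these values, a well-behaved chat is an $(\eta,\rho,0)$-chat. We will also use
$$\bar\rho=\frac1{n_{\min}}\Bigl(\frac{\sum_j b_j^2}{m-1}\Bigr)^{1/2}\ge\rho .$$
For the step functions of the CKM theorem, $\bar\rho=\rho$.

### 3.2 The Fourier Algorithm

We write FOURIERCHATS for the timing tests as implemented in [4, §§4.1.3, 4.2]. The algorithm has frequencies $\xi_1,\dots,\xi_N$, symmetric about zero with spacing $\Delta$. Put $W=N\Delta$. Each candidate period $\sigma\in[\tau_{\min},\tau_{\max}]$ has a nearest frequency $\xi^*(\sigma)$, which we assume is within $\Delta/2$ of $1/\sigma$. Define
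$$\hat f(\xi)=\sum_{\text{tweets }t}e^{-2\pi i\xi t},\qquad \tilde A(\sigma)=\sum_{j=1}^N|\hat f(\xi_j)|^2e^{-2\pi i\xi_j\sigma},$$
$$F(\sigma)=\frac{|\hat f(\xi^*(\sigma))|}{\alpha},\qquad R(\sigma)=\frac{\tilde A(\sigma)}{\tilde A(0)},\qquad S(\sigma)=F(\sigma)|R(\sigma)|.$$

The *periodicity test* selects a candidate maximizing $S$ and requires its score to be at least a threshold $\delta<1/2$. The *synchronization test* rounds that period to whole days and folds the timeline modulo the result. It reports the fullest window of length $l$, and requires that window to hold a fraction $\gamma$ of the tweets.

The CKM theorem replaces $\tilde A$ by the exact autocorrelation, assumes a step function, and requires
$$\frac1{2\eta^2}\Bigl(1-\frac{2\pi l}{\tau}-\rho\Bigr)>\max\Bigl\{\delta,\ 3\rho,\ \frac{2\pi l}\tau+\frac{\eta^2}4\Bigl(1+6\frac{\eta+\rho-1}{\rho+1}\Bigr)\Bigr\}.\tag{1}$$
This inequality implies
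$$\rho<1/7,\qquad \tau>12\pi l,\qquad \eta<1.08.\tag{2}$$
The first two bounds follow from $(1-\rho)/2>3\rho$ and $(1-2\pi l/\tau)/2>2\pi l/\tau+1/4$. For the third, if $\eta\ge1.08$ then the left side of (1) is below $0.43$ and the right side is above $0.43$.

## 4. FINDING THE LONGEST SCHEDULE

A *schedule* $(a,\sigma)$ consists of the *windows* $[a+i\sigma,\,a+i\sigma+l]$, $i\in\mathbb Z$. A tweet is *covered* if it lies in a window. Let $\mathrm{out}(a,\sigma)$ be the number of uncovered tweets. Let $\mathrm{in}(a,\sigma)$ be the number of covered tweets that remain after one fullest window is discarded. Given $r\in[0,1]$, the schedule *passes* if
$$\mathrm{in}(a,\sigma)>0\quad\text{and}\quad \mathrm{out}(a,\sigma)\le r\cdot\mathrm{in}(a,\sigma).$$

Discarding a window prevents a single burst from passing. It also accounts for the fact that $m$ meetings have only $m-1$ gaps, which lets one threshold work for every $m\ge3$.

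---
**Algorithm 1** LONGESTSCHEDULE

**Input:** A timeline; $l$; $\tau_{\min}$; threshold $r$.
**Output:** A period $\hat\tau$ and a meeting start $\hat a$, or "reject".

1. For each tweet time $a$, list the values $(t-a)/i$ and $(t-a-l)/i$ that are at least $\tau_{\min}$. Here $t$ ranges over tweet times and $i$ over nonzero integers.
2. For each $a$, test $(a,\sigma)$ for the listed values $\sigma$ in decreasing order.
3. If no schedule passes, reject. Otherwise choose a passing schedule with the largest period $\hat\tau$.
4. Return $\hat\tau$ and the start $\hat a$ of the window containing a median covered tweet.

---

The lists in Step 1 miss nothing. Covering an additional tweet cannot make a passing schedule fail. We may therefore slide a passing schedule to the right until some window starts at a tweet, and call that time $a$. For $i\ne0$, the periods for which window $i$ contains $t$ form a closed interval with endpoints $(t-a)/i$ and $(t-a-l)/i$. Increasing $\sigma$ to the first listed value at or above it thus loses no tweet from any window. Such a value exists because $\mathrm{in}>0$. Hence $\hat\tau$ is the largest period $\sigma\ge\tau_{\min}$ of any passing schedule.

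Each list has $O(\alpha K)$ entries. Keeping the window counts in a heap during Step 2 gives a total of $O(\alpha^2K\log(\alpha K))$ operations. Theorem 5.2 removes the dependence on $\alpha$.

## 5. THEORETICAL ANALYSIS

We show that Algorithm 1 accepts chats (§5.1), that its guarantees are essentially optimal (§5.2), and that it rejects non-chats (§5.3). We then analyze FOURIERCHATS (§5.4). Write
$$\Gamma=\frac{\eta+2\rho(1-\kappa)}{1-2\kappa}.$$

### 5.1 Algorithm 1 accepts group chats

**THEOREM 5.1.** *Consider an $(\eta,\rho,\kappa)$-chat with $m\ge3$ meetings and period $\tau$, where $\tau\ge\tau_{\min}$ and $\tau>6l$. Suppose $\rho\Gamma<1$. Then Algorithm 1, with any threshold $\rho\le r<1/\Gamma$, accepts the chat, and*
$$0\le\hat\tau-\tau\le\frac{2l}{\lceil m/2\rceil}.\tag{3}$$
*The time $\hat a$ is within $l$ of the start of a meeting, and every meeting starts within $3l$ of a point of $\hat a+\hat\tau\mathbb Z$.*

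*Note 1.* For $\kappa=0$ the condition is $\rho(\eta+2\rho)<1$. It allows every $\rho<1/2$ when $\eta=1$, and arbitrarily large $\eta$ when $\rho$ is small enough. By (2), the single choice $r=1/3$ handles every chat satisfying the CKM hypotheses, with no step-function assumption. The right side of (3) is at most $\min\{l,4l/m\}$.

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, suppose also that $r>\rho$, and let $0<p<1$. Run Algorithm 1 on $q=\lceil C\log(K/p)\rceil$ tweets drawn independently and uniformly from the timeline, where $C$ is a sufficiently large constant depending only on $\eta,\rho,\kappa,r$. With probability at least $1-p$ it accepts and (3) holds. The running time on the sample is $O(K\log^3(K/p))$.*

Appendix A proves Theorem 5.1, and Appendix B proves Theorem 5.2.

### 5.2 Limits on every algorithm

**THEOREM 5.3.**

*(a) Suppose $\rho\Gamma>1$ and $\tau>6l$. There are timelines, with arbitrarily many meetings, that are $(\eta,\rho,\kappa)$-chats both with period $\tau$ and with a period in $[2\tau-l,2\tau]$. If $\kappa=0$, both descriptions are well-behaved.*

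*(b) No algorithm has error less than $l/(m-1)$ in the period for all $(1,0,0)$-chats with $m$ meetings and $\tau>6l$.*

*(c) Suppose an algorithm sees only $q$ independent uniform tweets. If it has error at most $4l/m$ with probability at least $1/2$ on every $(1,0,0)$-chat with $m$ meetings and $\tau\in[7l,8l]$, then $q\ge\log_8(m/18)$.*

The examples in (c) have $K=\Theta(m)$, so the order $\log K$ in Theorem 5.2 cannot be improved in general. The constructions are in Appendix C.

### 5.3 Algorithm 1 rejects non-group chats

We use the two models of [4], with $\gamma=1/(1+r)$.

- In the *non-synchronized model*, tweets follow a Poisson process over $T$ whole days. Its rate is nonzero and repeats daily. No interval of length $l$ within a day carries more than a fraction $\gamma^*<\gamma/2$ of the daily mass. We assume $l\le1\text{ day}\le\tau_{\min}$.
- In the *non-regular model*, meeting starts follow a Poisson process of constant positive rate on $[0,T]$. Every meeting has the same number of tweets, placed arbitrarily within time $l$ after its start. We assume $2l/\tau_{\min}<\gamma$.

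**THEOREM 5.4.** *In either model, Algorithm 1 rejects with probability $1-o(1)$ as $T\to\infty$ with the other parameters fixed.*

The proof appears in Appendix B.

### 5.4 The Fourier algorithm without step functions

Consider a well-behaved chat whose period $\tau$ is a candidate. Choose $d$, and assume that the grid satisfies
$$l<d\le\min\{\tau_{\min},\tau/3\},\qquad Wl<1,\qquad \Delta(m\tau+\tau_{\max})\le1/2.\tag{4}$$
Define
$$s=\frac{\eta-1}{\eta+1},\qquad k=\frac{\sin\pi Wl}{\pi Wl},\qquad\theta=\frac1{W(\tau-l)},\qquad\theta'=\frac1{W(d-l)},$$
$$\omega=\pi\Bigl(\frac{2l}\tau+\Delta m\tau\Bigr),\qquad \nu=\min\Bigl\{\frac25,\frac{\tau_{\max}}{m\tau}\Bigr\}.$$

**THEOREM 5.5.** *Assume (4) and $k>\theta$. Suppose there are angles $\chi,\phi\ge0$ with $\chi+2\phi\le\pi/2$ such that*
$$\cos\chi=\frac1{1+\theta}\Bigl(\frac{2k\eta}{1+\eta^2}\cdot\frac{m-1}{m-1+\eta^2}-2\theta\Bigr),\qquad \sin\phi=\bar\rho\sqrt{\frac{2(1+\theta)}{k-\theta}},$$
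*and*
$$S_0:=\frac{\cos\omega-\bar\rho}{1+\bar\rho}\cos(\chi+2\phi)>\max\Bigl\{\delta,\ \frac{\theta'}{k-\theta}+2\sin\phi,\ s+(1+s)\nu+\omega+\bar\rho\Bigr\}.\tag{5}$$
*Then, however the tweets are placed within meetings and gaps, the periodicity test of FOURIERCHATS accepts and selects a period $\hat\tau$ with*
$$|\hat\tau-\tau|<d\qquad\text{and}\qquad|\hat\tau-\tau|\le\frac{(\tau+d)(1+s)}{2m(S_0-s-\omega-\bar\rho)}.$$
*Suppose in addition that $\tau$ is a whole number of days, one of these bounds is below half a day, and $\gamma\le1/(1+\rho)$. Then FOURIERCHATS accepts, reports $\tau$ exactly, and reports the start to within $l$ modulo $\tau$.*

*Note 2.* The implementation in [4] has $W\approx4$ per day and $\delta=1/4$. Take these values, $\Delta=10^{-5}$ per day, candidates from 1 to 31 days, and $d=1$ day. Consider 52 weekly one-hour meetings with $\eta=1.5$ and $\bar\rho=0.05$. Then $S_0>0.57$, the right side of (5) is below $0.44$, and the error is below $0.34$ days. The period is recovered exactly, although $\eta$ is well outside (2).

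*Note 3.* By the *fine limit* we mean that $Wl$, $\theta'$, $\omega$ and $\tau_{\max}/(m\tau)$ tend to zero while (4) holds. In this limit (5) becomes
$$\frac{1-\bar\rho}{1+\bar\rho}\cos\bigl(2\arctan s+2\arcsin(\sqrt2\bar\rho)\bigr)>\max\{\delta,\ 2\sqrt2\bar\rho,\ s+\bar\rho\}.$$
If $\eta<1.08$ and $\bar\rho<1/7$, the left side exceeds $0.66$ and the right side is below $1/2$. So the limiting condition includes all of (1), read with $\bar\rho$ for $\rho$. For $\bar\rho=0$ it reduces to $s+s^2+s^3<1$. Equivalently, $\eta<\eta^*$, where $\eta^*=3.38298\ldots$ is the real root of $x^3-3x^2-x-1$.

**PROPOSITION 5.6.**

*(a) Fix $l,\tau,W$ and a rational $\rho>0$, and suppose $W\tau_{\min}>1/(2\delta)$. For all large $m$ there is a well-behaved chat with $\eta=1$ and this $\rho$ that FOURIERCHATS rejects on every grid satisfying (4).*

*(b) Fix a rational $\eta>\eta^*$, and let $2\tau$ be a candidate. Sufficiently far into the fine limit, with $m$ even, there is a well-behaved chat with this $\eta$ and no background for which the periodicity test selects no period within distance less than $d$ of $\tau$.*

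Part (a) applies to weekly one-hour meetings with $\rho=0.05$, $W=4$ per day, $\tau_{\min}=1$ day and $\delta=1/4$. These values satisfy (1). Thus a guarantee for FOURIERCHATS must control more than the mean of the background. Appendix D proves both results of this subsection.

## 6. CONCLUSIONS AND FUTURE WORK

For chats with $\tau>6l$, the worst-case threshold for recovering the period is $\rho\Gamma=1$, and a counting test attains it. The Fourier algorithm also works without step functions, under the conditions of Theorem 5.5. Its tolerance for uneven attendance stays bounded even when there is no background.

**Limitations:** We do not settle the boundary case $\rho\Gamma=1$. Theorem 5.5 is shown to contain the range (1) in the fine limit, but not on every finite grid, and we do not claim that its dependence on $\bar\rho$ is sharp. Our results are theoretical, and we have not run Algorithm 1 on real data.

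Beyond the threshold one could ask for a short list of periods that contains the true one. It would also be useful to combine an adversarial background with a much larger random background.

## APPENDIX

## A. PROOF OF THEOREM 5.1

A window *touches* meeting $j$ if it intersects $I_j$. Since $\tau>2l$, a window touches at most one meeting. Call a schedule *sparse* if it touches at most $(m+1)/2$ meetings. We show that the true schedule passes, that sparse schedules fail, and that any other schedule of period at least $\tau$ is close to the true one.

**LEMMA A.1.** *Let $\sigma\ge\tau>6l$, and suppose $(a',\sigma)$ touches $u>(m+1)/2$ meetings. Then these meetings are consecutive, they are touched by consecutive windows, and $(u-1)(\sigma-\tau)\le2l$.*

PROOF. Put $\beta=\sigma-\tau$ and $z_j=a-a'-j\beta$. Window $i$ touches meeting $j$ exactly when $|z_j-(i-j)\sigma|\le l$. The touched meetings are therefore partitioned into the sets
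$$J_p=\{0\le j<m:\ |z_j-p\sigma|\le l\},\qquad p\in\mathbb Z.$$
If $\beta=0$, one of these sets contains every meeting and the lemma follows.

Suppose $\beta>0$, and let $L=\lfloor2l/\beta\rfloor$. Each $J_p$ consists of at most $L+1$ consecutive integers. If $j$ and $j'$ lie in different sets, then
$$|j-j'|\beta\ge\sigma-2l>4l+\beta,$$
so $|j-j'|\ge2L+2$. Hence at least $2L+1$ untouched meetings separate successive nonempty sets. If there were $v\ge2$ nonempty sets, we would have
$$m-u\ge(v-1)(2L+1)\ge v(L+1)-1\ge u-1,$$
contrary to $u>(m+1)/2$. So only one $J_p$ is nonempty. Meeting $j\in J_p$ is touched by window $j+p$, and comparing the two ends of $J_p$ gives $(u-1)\beta\le2l$. □

**LEMMA A.2.** *Let $b=(1-2\kappa)/(3(\eta+\rho))$. The true schedule has $\mathrm{out}\le\rho\cdot\mathrm{in}$ and $\mathrm{in}\ge b\alpha$. Every sparse schedule has $\mathrm{in}\le\Gamma\cdot\mathrm{out}$ and $\mathrm{out}\ge b\alpha$.*

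PROOF. Let $B\le\rho n(m-1-c)$ be the size of the background. The true schedule has $\mathrm{out}\le B$ and $\mathrm{in}\ge(m-1-c)n$, so $\mathrm{out}\le\rho\cdot\mathrm{in}$.

Now consider a sparse schedule, and put $x=c/(m-1)\le\kappa$. At least $(m-1)/2$ meetings are untouched, and at most $c$ of them are cancelled. Thus
$$\mathrm{out}\ge\tfrac12(m-1)n(1-2x).$$
Discarding a window other than the fullest can only overestimate $\mathrm{in}$. Discard a window that touches a meeting, if there is one. The other windows contain tweets from at most $(m-1)/2$ meetings and from the background. Thus
$$\mathrm{in}\le\tfrac12(m-1)n\bigl(\eta+2\rho(1-x)\bigr).$$
The ratio $(\eta+2\rho(1-x))/(1-2x)$ increases with $x$, so it is at most $\Gamma$.

Finally, $m\ge3$ gives $\alpha\le\frac32(\eta+\rho)(m-1)n$. Hence $b\alpha\le\frac12(1-2\kappa)(m-1)n$, which gives the two remaining bounds. □

We now prove the theorem. Since $\rho\le r<1/\Gamma$, Lemma A.2 shows that the true schedule passes and every sparse schedule fails. The algorithm therefore accepts with $\hat\tau\ge\tau$, and its schedule touches $u>(m+1)/2$ meetings. As $u-1\ge\lceil m/2\rceil$, Lemma A.1 gives (3).

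Each touched meeting starts within $l$ of the start of its window. Any other meeting is at most $m-u\le u-1$ positions away from a touched one. Its start is therefore within $l+(u-1)(\hat\tau-\tau)\le3l$ of the start of a window.

It remains to locate $\hat a$. The meetings contain at least $(m-c)n$ tweets, so $B\le\rho\alpha/(1+\rho)$. Since $\Gamma\ge1+2\rho$, we have $\rho<1/2$ and $r<1/(1+2\rho)$. The number of tweets covered by the chosen schedule is at least
$$\frac\alpha{1+r}>\frac{(1+2\rho)\alpha}{2(1+\rho)}\ge\frac{2\rho\alpha}{1+\rho}\ge2B.$$
So fewer than half of the covered tweets belong to the background. There are then covered meeting tweets both at or before the median and at or after it. By Lemma A.1, the windows that touch meetings are consecutive, so the median's window is one of them. Its start $\hat a$ is within $l$ of the start of a meeting. □

## B. PROOFS OF THEOREMS 5.2 AND 5.4

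We use the Vapnik–Chervonenkis inequality [6, Theorem 12.5]. Suppose a class of sets induces at most $Q$ subsets on any $q$ points. For $q$ independent samples, the probability that the empirical frequency of some set in the class differs from its probability by more than $\varepsilon$ is at most $8Qe^{-q\varepsilon^2/32}$.

**LEMMA B.1.** *Fix a window length $L<\tau_{\min}$, and draw $q$ independent points from a distribution on $[0,T]$. Except with probability $O(q^2K^2)e^{-q\varepsilon^2/32}$, the following holds for every schedule with $\sigma\ge\tau_{\min}$. The empirical frequencies of each window, and of the union of the windows, are within $\varepsilon$ of their probabilities.*

PROOF. We may assume $0\le a<\sigma$. Only windows with $-1\le i\le K$ can meet $[0,T]$. Given $q$ points $t$, the lines $a+i\sigma=t$ and $a+i\sigma+L=t$ divide the $(a,\sigma)$-plane into $O(q^2K^2)$ faces, counting edges and vertices. The set of covered points is constant on each face. Single windows induce $O(q^2)$ subsets. Apply the inequality above. □

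### B.1 Sampling

Consider the quantity $\mathrm{out}-r\cdot\mathrm{in}$, divided by the number of tweets. By Lemma A.2, it is at most $-(r-\rho)b$ for the true schedule and at least $(1-r\Gamma)b$ for every sparse schedule. Put
$$\varepsilon=\tfrac b4\min\{r-\rho,\ 1-r\Gamma\}.$$
For large enough $C$, the event of Lemma B.1 has probability at least $1-p$. On that event, passing to the sample changes the normalized value of $\mathrm{out}$ by at most $\varepsilon$. It changes the normalized value of $\mathrm{in}$ by at most $2\varepsilon$, because $\mathrm{in}$ is the count of the union minus the largest window count.

So on the sample the true schedule passes and every sparse schedule fails. Lemma A.1 again gives (3). The running time follows from §4 with $q$ in place of $\alpha$. □

### B.2 Non-synchronized and non-regular messages

A passing schedule covers at least a fraction $\gamma=1/(1+r)$ of the tweets. In both models we condition on the number of Poisson points, which is $\Theta(T)$ with probability $1-o(1)$. The points are then independent. Since $K=O(T)$, Lemma B.1 applies for every fixed $\varepsilon>0$ with failure probability $o(1)$.

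In the non-synchronized model, a window meets at most two days, so it carries at most $2\gamma^*$ times the daily mass. At most $T+2$ windows meet $[0,T]$. Their union has probability at most $2\gamma^*(T+2)/T$, whose limit is below $\gamma$.

In the non-regular model, a meeting can have a covered tweet only if its start lies in a window extended by $l$ to the left. The extended windows have length $2l$, and their union has probability at most $2l/\tau_{\min}+4l/T$. The limit is again below $\gamma$. We apply Lemma B.1 to the meeting starts with $L=2l$, and recall that all meetings have the same size.

In both cases, with probability $1-o(1)$, no schedule passes. □

## C. PROOF OF THEOREM 5.3

**(a)** Take a large odd integer $M$ and a large integer $n$, and let $c=\lfloor2\kappa M\rfloor$. Define
$$I_j=[j\tau,\ j\tau+l]\quad(0\le j\le2M),\qquad I'_i=I_{2i}+\frac l2\Bigl(1-\frac{2i}M\Bigr)\quad(0\le i\le M).$$
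The intervals $I'_i$ have period $2\tau-l/M$. Each contains the midpoint of $I_{2i}$, and each differs from $I_{2i}$ because $M$ is odd. Place tweets as follows.

- Put $\lfloor\eta n\rfloor$ tweets at the midpoint of each $I_j$ with $j$ even.
- Put $n$ tweets at the midpoints of $M-c$ of the intervals $I_j$ with $j$ odd.
- Put $w=\lfloor\rho n(2M-c)/(M+1)\rfloor$ tweets at a point of each $I'_i\setminus I_{2i}$.

With the $I_j$ as meetings, there are $c\le2\kappa M$ cancellations, and the background has $(M+1)w\le\rho n(2M-c)$ tweets. This is an $(\eta,\rho,\kappa)$-chat.

With the $I'_i$ as meetings, every meeting has $n'=\lfloor\eta n\rfloor+w$ tweets, and the background has $(M-c)n$ tweets. This is an $(\eta,\rho,\kappa)$-chat provided $(M-c)n\le\rho Mn'$. After division by $Mn$, the two sides tend to $1-2\kappa$ and $\rho(\eta+2\rho(1-\kappa))$ as $M,n\to\infty$. Since $\rho\Gamma>1$, the inequality holds for large $M$ and $n$.

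The first shift is to the right and the last is to the left. Hence in both descriptions the background lies in the gaps between meetings, and both are well-behaved if $\kappa=0$.

**(b)** Take $\tau>7l$, and put equally many tweets at each time $l+j\tau$, $0\le j<m$. This is a $(1,0,0)$-chat with start $0$ and period $\tau+l/(m-1)$. It is also one with start $l$ and period $\tau-l/(m-1)$. Any estimate is at least $l/(m-1)$ from one of these periods.

**(c)** Scale time so that $l=1$. There are more than $m/9$ periods of the form $7+9i/m$ in $[7,8]$. For each such $\tau$, put equally many tweets at the times $\lceil j\tau\rceil$, $0\le j<m$. This is a $(1,0,0)$-chat supported on $m$ points of $\{0,\dots,8m-1\}$.

There are at most $(8m)^q$ possible samples, and each has probability at most $m^{-q}$ under any of these chats. An answer is within $4/m$ of at most one of the periods. The success probabilities therefore sum to at most $8^q$, which gives $8^q\ge m/18$. □

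## D. PROOFS OF THEOREM 5.5 AND PROPOSITION 5.6

Regard a timeline as a sum of unit point masses. Write $f=h+g$, where $h$ consists of the meetings and $g$ of the background. Let $H=\sum_j n_j$ and $E=\sum_j n_j^2$. The background has $B\le\rho H\le\bar\rho H$ tweets. A subscript $\sigma$ denotes a shift by $\sigma$, and $\|x\|_{\mathbb Z}$ denotes the distance from $x$ to the nearest integer.

### D.1 Results about Autocorrelation

Define a real positive semidefinite inner product by
$$\langle\mu,\mu'\rangle=\frac1N\sum_j\hat\mu(\xi_j)\overline{\hat\mu'(\xi_j)}=\iint G(t-t')\,d\mu(t)\,d\mu'(t'),\qquad G(x)=\frac{\sin\pi Wx}{N\sin\pi\Delta x}.$$
Shifts preserve this inner product, and $R(\sigma)$ is the cosine of the angle between $f$ and $f_\sigma$. We have $G(0)=1$ and $|G|\le1$. For $|x|\le l$, we have $G(x)\ge\sin(\pi Wx)/(\pi Wx)\ge k$.

The tails of $G$ decay slowly, so we need cancellation between meetings. It comes from an inequality of Montgomery and Vaughan [8, Theorem 1]: if $\|x_i-x_j\|_{\mathbb Z}\ge\epsilon>0$ for all $i\ne j$, then for any complex numbers $u_i$,
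$$\Bigl|\sum_{i\ne j}\frac{u_i\overline{u_j}}{\sin\pi(x_i-x_j)}\Bigr|\le\frac1\epsilon\sum_i|u_i|^2.\tag{6}$$

**LEMMA D.1.** *Let the sets $C_i$ be pairwise at least $D$ apart and lie in one interval of length $1/(2\Delta)$. Let $\mu_i$ and $\mu'_i$ consist of $v_i$ and $v'_i$ tweets in $C_i$. Then*
$$\Bigl|\sum_{i\ne j}\langle\mu_i,\mu_j\rangle\Bigr|\le\frac{\sum_i v_i^2}{WD},\qquad\Bigl|\sum_{i\ne j}\langle\mu_i,\mu'_j\rangle\Bigr|\le\frac{\sum_i(v_i+v_i')^2}{2WD}.$$

PROOF. Take points $t_i\in C_i$ and real weights $w_i$. Apply (6) with $x_i=\Delta t_i$, $u_i=w_ie^{\sqrt{-1}\,\pi Wt_i}$ and $\epsilon=\Delta D$. Taking imaginary parts and dividing by $N$ gives
$$\Bigl|\sum_{i\ne j}w_iw_jG(t_i-t_j)\Bigr|\le\frac{\sum_i w_i^2}{WD}.$$

Let $\lambda_i=\mu_i\pm\mu'_i$, with the same sign for all $i$. Independently for each nonempty $C_i$, choose $t_i$ uniformly among its $v_i+v_i'$ tweets. Give it weight $v_i+v_i'$, with the sign that this tweet has in $\lambda_i$. Taking expectations yields
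$$\Bigl|\sum_{i\ne j}\langle\lambda_i,\lambda_j\rangle\Bigr|\le\frac{\sum_i(v_i+v_i')^2}{WD}.$$
Setting $\mu'_i=0$ gives the first bound. The sums for the two signs differ by $4\sum_{i\ne j}\langle\mu_i,\mu'_j\rangle$, which gives the second. □

By (4), a timeline and its shift by any candidate period fit in an interval of length $1/(2\Delta)$. Applying Lemma D.1 to the meetings gives
$$(k-\theta)E\le\|h\|^2\le(1+\theta)E.\tag{7}$$

**LEMMA D.2.** *Under the hypotheses of Theorem 5.5, $R(\tau)\ge\cos(\chi+2\phi)$. If a candidate $\sigma$ is at distance at least $d$ from $\{0,\tau,\dots,(m-1)\tau\}$, then $|R(\sigma)|\le\theta'/(k-\theta)+2\sin\phi$.*

PROOF. We first ignore the background. Group meeting $j$ of $h$ with meeting $j-1$ of $h_\tau$. Lemma D.1 gives
$$\langle h,h_\tau\rangle\ge kP-2\theta E,\qquad P=\sum_{j=1}^{m-1}n_{j-1}n_j.$$
Any two attendances satisfy $n_in_j\ge\frac\eta{1+\eta^2}(n_i^2+n_j^2)$. Summing cyclically gives $P+n_{m-1}n_0\ge\frac{2\eta}{1+\eta^2}E$. Also $n_{m-1}n_0\le\eta^2n_{\min}^2\le\eta^2P/(m-1)$. Hence
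$$P\ge\frac{2\eta}{1+\eta^2}\cdot\frac{m-1}{m-1+\eta^2}\,E.$$
By (7), the angle between $h$ and $h_\tau$ is at most $\chi$.

For $\sigma$ as in the second statement, the $2m$ meetings of $h$ and $h_\sigma$ are pairwise at least $d-l$ apart. Treating each as its own set in Lemma D.1 gives $|\langle h,h_\sigma\rangle|\le\theta'E$. The cosine of the angle between $h$ and $h_\sigma$ is therefore at most $\theta'/(k-\theta)$ in absolute value.

We now restore the background. Split $g$ according to the parity of the gap. Gaps of equal parity are more than $\tau-l$ apart, so Lemma D.1 applies to each part with $D=\tau-l$. Thus
$$\|g\|^2\le2(1+\theta)\sum_j b_j^2\le2(1+\theta)\bar\rho^2E\le\sin^2\phi\,\|h\|^2 .$$
It follows that the angle between $f$ and $h$ is at most $\phi$, and likewise for their shifts. Replacing $(h,h_\sigma)$ by $(f,f_\sigma)$ changes the angle by at most $2\phi$, and so changes its cosine by at most $2\sin\phi$. Both statements follow. □

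### D.2 Results about Fourier Coefficients

Let $D_m(x)=|\sin\pi mx|/(m|\sin\pi x|)$, extended by continuity. Note that $D_m(x)\le1/(2m\|x\|_{\mathbb Z})$.

**LEMMA D.3.** *If $\omega\le\pi/2$, then $F(\tau)\ge(\cos\omega-\bar\rho)/(1+\bar\rho)$. For every candidate $\sigma\ge\tau/2$,*
$$F(\sigma)\le s+(1+s)D_m(\tau/\sigma)+\omega+\bar\rho.$$

PROOF. Put the origin of time at the center of the chat, and let $y_j$ be the midpoint of $I_j$. A tweet $t\in I_j$ has $|t|\le m\tau/2$ and $|t-y_j|\le l/2$. So for $\sigma\ge\tau/2$,
$$|2\pi\xi^*(\sigma)t-2\pi y_j/\sigma|\le\pi\Delta m\tau/2+\pi l/\sigma\le\omega.\tag{8}$$
When $\sigma=\tau$, the phases $2\pi y_j/\tau$ agree modulo $2\pi$. Hence $F(\tau)\ge(H\cos\omega-B)/(H+B)$, which gives the lower bound.

For the upper bound, let $\zeta_j=e^{-2\pi iy_j/\sigma}$, multiplied by a common unit factor so that $\sum_j n_j\zeta_j$ is real and nonnegative. Put $x_j=\operatorname{Re}\zeta_j$. The function $\max\{x-s,\ \eta(x-s)\}$ is convex and equals $(1+s)x$ at $x=\pm1$. It is therefore at most $(1+s)x$ on $[-1,1]$. Since $1\le n_j/n_{\min}\le\eta$, we get $n_j(x_j-s)\le(1+s)n_{\min}x_j$. Summing over $j$,
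$$\Bigl|\sum_j n_j\zeta_j\Bigr|\le sH+(1+s)n_{\min}\Bigl|\sum_j\zeta_j\Bigr|\le H\bigl(s+(1+s)D_m(\tau/\sigma)\bigr).$$
By (8), using the actual tweet times and frequency adds at most $\omega H$. The background adds at most $\bar\rho H$. Dividing by $\alpha\ge H$ completes the proof. □

### D.3 Acceptance

Condition (5) implies $\omega<1$ and $\bar\rho<1$. Lemmas D.2 and D.3 give $S(\tau)\ge S_0>\delta$. Let $\sigma$ be a candidate with $|\sigma-\tau|\ge d$. We show that $S(\sigma)<S_0$.

If $\sigma$ is at distance at least $d$ from $\{0,\tau,\dots,(m-1)\tau\}$, this follows from Lemma D.2 and (5).

Otherwise, since $\sigma\ge\tau_{\min}\ge d$, we have $|\sigma-j\tau|<d$ for some $2\le j\le m-1$. Then $x=\tau/\sigma$ lies in $(1/m,3/5)$. Hence $\|x\|_{\mathbb Z}\ge1/m$ and $\|x\|_{\mathbb Z}\ge x/2\ge\tau/(2\tau_{\max})$. The first bound gives $D_m(x)\le1/(m\sin(\pi/m))<2/5$, and the second gives $D_m(x)\le\tau_{\max}/(m\tau)$. So $D_m(x)\le\nu$, and Lemma D.3 and (5) give $S(\sigma)<S_0$.

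The periodicity test therefore accepts, with $|\hat\tau-\tau|<d\le\tau/3$. In particular $\|\tau/\hat\tau\|_{\mathbb Z}=|\hat\tau-\tau|/\hat\tau$. If $\hat\tau\ne\tau$, Lemma D.3 gives
$$S_0\le F(\hat\tau)\le s+\omega+\bar\rho+\frac{(1+s)\hat\tau}{2m|\hat\tau-\tau|},$$
and rearranging gives the second error bound.

Under the additional hypotheses, rounding returns $\tau$. After folding, the true window holds a fraction at least $1/(1+\rho)\ge\gamma$ of the tweets, so the synchronization test accepts. This fraction exceeds $1/2$. A fullest window thus shares a tweet with the true window, and their starts differ by at most $l$ modulo $\tau$. □

### D.4 The two counterexamples

**(a)** Choose $n$ so that $\rho n$ is an integer, and give every meeting $n$ tweets. Put all $(m-1)\rho n$ background tweets at one instant in a gap. Then $\|g\|=(m-1)\rho n$, while (7) gives $\|h\|=O(n\sqrt m)$. Uniformly over candidates and over grids satisfying (4),
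$$R(\sigma)=G(\sigma)+O(m^{-1/2}).$$
Since $\Delta\sigma\le1/2$, we have $|G(\sigma)|\le1/(2W\sigma)\le1/(2W\tau_{\min})<\delta$. For large $m$, every score is below $\delta$.

**(b)** Let the attendances alternate between the integers $n$ and $\eta n$, with no background. By (8), $F(2\tau)\ge s-\omega$. Grouping coincident meetings in Lemma D.1 gives
$$\langle h,h_{2\tau}\rangle\ge\bigl(k(1-2/m)-2\theta\bigr)E.$$
With (7), this shows $S(2\tau)\ge s-o(1)$ in the fine limit.

If $|\sigma-\tau|<d$, group meeting $j$ of $h$ with meeting $j-1$ of $h_\sigma$. The groups are at least $\tau-d-l\ge d-l$ apart, so
$$|\langle h,h_\sigma\rangle|\le\sum_{j=1}^{m-1}n_{j-1}n_j+2\theta'E\le\Bigl(\frac{2\eta}{1+\eta^2}+2\theta'\Bigr)E.$$
Thus $S(\sigma)\le2\eta/(1+\eta^2)+o(1)$, uniformly over these $\sigma$. The inequality $2\eta/(1+\eta^2)<s$ is equivalent to $\eta>\eta^*$. Hence $2\tau$ eventually scores higher than every such $\sigma$. □
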